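# Matching Chart Autoencoders in Polynomial Time from Noisy Data Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for denoising autoencoders on manifolds describe the global minimizer of a nonconvex loss. They leave open whether a denoiser of that quality can be computed. We study this question for an arbitrary data distribution in $\mathbb R^D$ and Gaussian noise of expected squared magnitude $\sigma^2$. By convex optimization on noisy samples alone, we learn a denoiser that competes with every autoencoder joining $L$ polynomial charts of fixed degree through an arbitrary partition of unity. Suppose that $L\ge D$ is polynomial in $D$, and that the data and the chart outputs have magnitude $O(\sigma)$. Then the excess squared error is $O(\sigma^2D^{-1/2+\varepsilon})$, using $L^{O(1/\varepsilon)}$ samples and time. This tradeoff is optimal for statistical query learners: they need complexity $L^{\Omega(1/\varepsilon)}$, even with clean targets and no restriction on their output. The upper bound applies to intersecting manifolds without reach, separation or density assumptions. It also shows that a mixture of polynomially many Gaussians with arbitrary covariances and bounded power per coordinate can be denoised in polynomial time with vanishing excess over the Bayes error per coordinate.

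**Keywords:** denoising autoencoder, chart autoencoder, intersecting manifolds, Gaussian mixtures, convex relaxation, statistical queries

## 1. Introduction

Images and other high-dimensional signals are often described well by a collection of local models. A denoising autoencoder [25] learns such structure by mapping corrupted observations back to clean ones. A chart autoencoder [22] makes the local models explicit: it has an encoder and a decoder for each chart, and combines their outputs through a partition of unity. Gaussian mixture denoisers [29] have the same form.

The statistical theory of chart autoencoders was developed by Liu, Havrilla, Lai and Liao [19]. Yan, Lai and Liao [27] recently extended it to Gaussian noise and to unions of $d$-dimensional manifolds. Their bound contains a statistical term decaying like $n^{-2/(d+2)}$ up to logarithms, a noise floor $d\sigma^2/D$, and an ambiguity term for the mass near intersections. It requires $\sigma$ to be smaller than the reach.

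These guarantees concern a global minimizer of the training loss, and intersections make such a minimizer hard to find. Charts can be fitted once the samples have been assigned to them, and samples can be assigned once the charts are known. Solving both problems together is NP-hard already for lines in the plane [20]. When $d$ is large, nearest neighbors need not help, since a sample of polynomial size typically contains no close pairs. This leads to our question: can the accuracy of the best chart autoencoder be attained in time polynomial in both dimensions and in the number of charts?

Known algorithms need additional structure or much more time. Subspace clustering has guarantees under conditions on the angles between subspaces and on the distribution within them [23]. The optimal score estimation rates of [26] for unions of subspaces begin with an exact subspace recovery step. The convex relaxation in [9] projects onto the convex hull of a manifold under a lower-mass condition. For well-conditioned mixtures of $L$ Gaussians with general covariances, Chen, Kontonis and Shah [3] learn the score to accuracy $\varepsilon$ in time $D^{\mathrm{poly}(L/\varepsilon)}$. Learning such mixtures in total variation has statistical query complexity $D^{\Omega(L)}$ [6], although much faster methods exist for location mixtures [4, 7]. To our knowledge, no polynomial-time method was known to achieve even excess error $o(\sigma^2)$ for polynomially many arbitrary Gaussian components of magnitude comparable to the noise.

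In this paper, we match the performance of the charts without finding them. For each chart, Stein's identity gives a test that the true residual $y-x$ passes with small fluctuations. We show that the shortest vector whose residual passes all these tests is nearly as accurate as any combination of the charts. The $L$ tests can be replaced by one convex polynomial of degree $O(\log L/\log D)$, and this polynomial can be learned by stochastic gradient descent on a convex loss.

Our main result, Theorem 3.2, is an oracle inequality with leading constant one. For any integer $p$ and charts of fixed degree and amplitude $M$, the excess error is $O(L^{1/(2p)}M\sigma/\sqrt D)$ and the cost is $(D+M\sqrt D/\sigma)^{O(p)}$. Theorem 3.7 shows that this relation between accuracy and cost is optimal among statistical query algorithms, up to the constant in the exponent. Corollary 3.4 treats intersecting manifolds, with no ambiguity term and no comparison between noise and reach. Corollary 3.6 treats arbitrary Gaussian mixtures. If their covariances are bounded below, it also gives a polynomial-time sampler with vanishing Kullback–Leibler error per coordinate.

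Several ingredients come from earlier work. Our training loss is the Bregman surrogate of Geiping and Moeller [11]. Minimizing a norm subject to tests on the residual is the principle of the Dantzig selector [2], and Stein's identity [24] is a standard substitute for clean targets [21]. Our regularizers are sum-of-squares convex in the sense of [15]. High moments are used to control many components at once in [16, 18]. The closest precedent for the factor $L^{1/(2p)}$ is the improper dictionary learning algorithm of Hazan and Ma [14], which concerns compression. The lower bound uses the hidden-subspace method of [5, 6] and the correlation argument of [10]. The new elements are the oracle regularizer of Section 4.1 and the product construction that matches it.

Section 2 collects definitions and standard facts. Section 3 gives the algorithm and the main results, which are proved in Section 4. Appendix A proves the auxiliary lemmas.

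**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|v\|_q=(\mathbb E|v|^q)^{1/q}$. The letter $C$ denotes an absolute constant that may change between occurrences. Subscripts indicate any other dependence.

## 2. Preliminaries

### 2.1. Charts and partitions of unity

**Definition 2.1.** A *chart autoencoder with $L$ charts of degree $r$* is a map
$$\mathcal G(y)=\sum_{\ell=1}^L\rho_\ell(y)f_\ell(y).$$
Each chart $f_\ell=\mathcal D_\ell\circ\mathcal E_\ell:\mathbb R^D\to\mathbb R^D$ is a polynomial map of degree at most $r$. The functions $\rho_\ell\ge0$ are measurable and sum to one.

The partition of unity is otherwise unrestricted. It may, for example, be computed by a neural network of any size.

### 2.2. Gaussian polynomials

Let $z\sim\mathcal N(0,I_b)$, and let $H_\alpha$ be the probabilists' Hermite polynomials. They are orthogonal, with $\mathbb EH_\alpha(z)^2=\alpha!$. For a scalar or vector polynomial $g$ of degree at most $r$, and $q\ge2$, we have [17]
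$$\mathbb E[g(z)H_\alpha(z)]=\mathbb E\,\partial^\alpha g(z),\qquad \mathbb E|\nabla g(z)|^2\le r\,\mathbb E|g(z)|^2,\tag{2.1}$$
$$\|g(z)\|_q\le(q-1)^{r/2}\|g(z)\|_2.\tag{2.2}$$
For polynomial $g:\mathbb R^b\to\mathbb R^b$, the second-order Stein identity [1] is
$$\mathbb E\big(\langle g(z),z\rangle-\operatorname{div}g(z)\big)^2=\mathbb E|g(z)|^2+\mathbb E\operatorname{tr}\big[(\nabla g(z))^2\big].\tag{2.3}$$
For $0\le v<1$, Mehler's formula [17] is
$$\sum_\alpha\frac{v^{|\alpha|}}{\alpha!}H_\alpha(a)H_\alpha(a')=(1-v^2)^{-b/2}\exp\frac{2v\langle a,a'\rangle-v^2(|a|^2+|a'|^2)}{2(1-v^2)},\tag{2.4}$$
where $|\alpha|$ denotes the total degree.

### 2.3. Statistical queries

**Definition 2.2.** A *statistical query learner with tolerance $\eta$* adaptively chooses measurable functions $\phi(y,x)\in[-1,1]$ of a noisy and clean pair. For each function, an oracle returns a number within $\eta$ of $\mathbb E\phi(y,x)$. The learner may be randomized and may use unlimited computation.

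The model includes gradient descent on any architecture, when the population gradients of a loss with bounded gradients are known to limited precision. Tolerance $\eta$ corresponds to a sample size polynomial in $1/\eta$; see [10].

## 3. Convex denoisers and generalization error analysis

### 3.1. Data setting

**Setting 3.1.** Let $\mu$ be a probability distribution on $\mathbb R^D$, and let
$$y=x+sz,\qquad x\sim\mu,\quad z\sim\mathcal N(0,I_D),\quad s=\sigma/\sqrt D,$$
where $x$ and $z$ are independent and $\sigma$ is known. The training set $\mathcal S=\{y_i\}_{i=1}^n$ consists of independent copies of $y$. The reconstruction error of a map $\mathcal G$ is $\mathcal R(\mathcal G)=\mathbb E|\mathcal G(y)-x|^2$.

This is the noise model of [27], except that no clean sample is observed.

### 3.2. The convex denoiser

The method has three parameters: integers $r,p\ge1$ and an amplitude $M\ge s$. Put
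$$K=D+M/s+2rp.$$
We describe it in units where $s=1$. In general, divide the data and $M$ by $s$, and multiply the output by $s$.

Write polynomial maps of degree at most $r$ as $f_\theta(y)=\sum_{i,\alpha}\theta_{i\alpha}H_\alpha(y)e_i$, where $\theta\in\mathbb R^m$ and $m=D\binom{D+r}{r}$. For a candidate reconstruction $u$, define $\Phi(y,u)\in\mathbb R^m$ by
$$\langle\theta,\Phi(y,u)\rangle=\langle f_\theta(y),y-u\rangle-\operatorname{div}f_\theta(y)\qquad\text{for all }\theta.\tag{3.1}$$
Let $\mathcal K$ be the convex set of symmetric tensors $\Lambda\in(\mathbb R^m)^{\otimes2p}$ satisfying
$$|\Lambda|\le R_0:=K^{8rp},\qquad\langle\Lambda,T\otimes T\rangle\ge0\quad\text{for all }T\in(\mathbb R^m)^{\otimes p}.$$
Each $\Lambda\in\mathcal K$ defines an energy and a denoiser:
$$V_\Lambda(y,u)=|u|^2+(|u|/M)^{2p}+\langle\Lambda,\Phi(y,u)^{\otimes2p}\rangle,\qquad\mathcal G_\Lambda(y)=\arg\min_uV_\Lambda(y,u).\tag{3.2}$$
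We will see that the energy is strongly convex in $u$. Its middle term serves only to control the gradients during training.

To dispense with clean targets, we define a tensor $\Gamma(y)$. Each entry of $\Phi(y,y-z)^{\otimes2p}$ is a polynomial in $(y,z)$, with a unique expansion $\sum_\alpha h_\alpha(y)H_\alpha(z)$. The corresponding entry of $\Gamma(y)$ is $\sum_\alpha\partial^\alpha h_\alpha(y)$. Applying (2.1) to $z\mapsto h_\alpha(x+z)$ gives
$$\mathbb E[\Gamma(y)\mid x]=\mathbb E[\Phi(y,x)^{\otimes2p}\mid x].\tag{3.3}$$

**Training.** Set $\Lambda_1=0$. For $i=1,\dots,n$:

1. Find $\hat x_i$ with $V_{\Lambda_i}(y_i,\hat x_i)\le\min_uV_{\Lambda_i}(y_i,u)+1/n$.
2. Form $g_i=\Gamma(y_i)-\Phi(y_i,\hat x_i)^{\otimes2p}$.
3. Find $\Lambda_{i+1}\in\mathcal K$ within distance $1/n$ of the projection of $\Lambda_i-g_i/\sqrt n$ onto $\mathcal K$.

The output is $\widehat{\mathcal G}=\mathcal G_{\bar\Lambda}$, where $\bar\Lambda=n^{-1}\sum_{i=1}^n\Lambda_i$.

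### 3.3. Arbitrary distributions

**Theorem 3.2.** *Under Setting 3.1, fix $r,p\ge1$ and $M\ge s$ with $\|x\|_{8p(r+1)}\le M$. Let $\kappa=\sqrt{r+1}\,(2p)^{(r+1)/2}$. For every $L$, and every chart autoencoder $\mathcal G$ with $L$ charts of degree $r$ satisfying $\max_\ell\|f_\ell(y)\|_{2p}\le M$,*
$$\mathbb E_{\mathcal S}\mathcal R(\widehat{\mathcal G})\le\mathcal R(\mathcal G)+5\kappa L^{1/(2p)}\frac{M\sigma}{\sqrt D}+\frac{\sigma^2}{D}\,\frac{K^{Crp}}{\sqrt n}.\tag{3.4}$$
*Training takes at most $nK^{Crp}\log^C(n+2)$ arithmetic operations in expectation. Evaluating $\widehat{\mathcal G}(y)$ to accuracy $\eta s$ takes at most $K^{Crp}\log^C(3+|y|/s+1/\eta)$ operations.*

The three terms have the following meaning.

(i) **Approximation term.** The first term is the error of the comparison autoencoder. The data enter the assumptions only through moment bounds. The charts may intersect, be tangent, or be unidentifiable.

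(ii) **Chart-selection term.** The second term is the price of knowing neither the charts nor the partition. If $L\le D^\beta$, the choice $p=\lceil\beta/(2\varepsilon)\rceil$ gives $L^{1/(2p)}\le D^\varepsilon$. For $M=O(\sigma)$, this term is then a fraction $O(D^{-1/2+\varepsilon})$ of the noise energy.

(iii) **Statistical term.** The last term is at most $s^2\le Ms$ once $n\ge K^{2Crp}$. For fixed $r,\beta,\varepsilon$ and polynomially bounded $M/s$, both the sample size and the running time are polynomial in $D$. The corollaries below use this sample size.

**Remark 1.** Constant charts already give a large class. Consider a network of any depth with output $\sum_{j=1}^Wh_j(y)v_j$, where $\sum_j|h_j(y)||v_j|\le M$. It is a chart autoencoder whose charts are $0$ and $\pm Mv_j/|v_j|$. Theorem 3.2 applies to it with $L=2W+1$.

The proof is in Section 4.1. We bound the reconstruction error by a convex function of $\Lambda$, convert $\mathcal G$ into a tensor at which that function is small, and show that training finds an equally good tensor.

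### 3.4. Intersecting finite union of manifolds

**Scenario 3.3.** The distribution $\mu$ is supported in the unit ball. For $1\le\ell\le L$, let $U_\ell\in\mathbb R^{D\times d}$ have orthonormal columns. Let $\mathcal D_\ell:\mathbb R^d\to\mathbb R^D$ be a polynomial of degree at most $r$, whose derivatives of orders $0,\dots,r$ have operator norm at most $A\ge1$ on the unit ball. Assume that every $x$ in the support satisfies $|\mathcal D_\ell(U_\ell^\top x)-x|\le\delta$ for some $\ell$.

Every finite union of compact smooth $d$-dimensional manifolds in the unit ball satisfies this scenario. Indeed, Taylor expansion of the local graphs over tangent spaces gives $L=O(\delta^{-d/(r+1)})$, with $A$ independent of $\delta$. Structured data may need far fewer charts.

**Corollary 3.4.** *Under Setting 3.1 and Scenario 3.3, assume $d\sigma^2/D\le1$. With a suitable $M=C_{r,p}A$,*
$$\mathbb E_{\mathcal S}\mathcal R(\widehat{\mathcal G})\le2\delta^2+C_rA^2\frac{d\sigma^2}{D}+C_{r,p}A\,L^{1/(2p)}\frac{\sigma}{\sqrt D}.$$
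*If the support lies in $L$ affine subspaces of dimension $d$, then $r=1$ and $M=C_p$ give*
$$\mathbb E_{\mathcal S}\mathcal R(\widehat{\mathcal G})\le\frac{d\sigma^2}{D}+C_pL^{1/(2p)}\frac{\sigma}{\sqrt D}.$$

The constants depend on neither $d$ nor $D$. The noise magnitude may be as large as $\sqrt{D/d}$, and all the mass may lie near intersections. For polynomially many subspaces, $\sigma\asymp1$ and $d\ge D^{1/2+2\varepsilon}$, the error is at most $(1+o(1))\,d\sigma^2/D$ in polynomial time.

**Remark 2.** When $\sigma\ll\sqrt D/d$, the last term exceeds the floor $d\sigma^2/D$. We do not claim to attain the floor in that regime.

### 3.5. Gaussian mixtures

**Scenario 3.5.** The distribution is $\sum_{\ell=1}^Lw_\ell\,\mathcal N(m_\ell,\Sigma_\ell)$, where $|m_\ell|^2+\operatorname{tr}\Sigma_\ell\le R^2$ for all $\ell$. The weights are arbitrary, and the covariances may be singular.

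**Corollary 3.6.** *Let $p\ge1$.*

*(a) Under Setting 3.1 and Scenario 3.5, with $s\le4R$, $r=1$ and $M=4\sqrt p\,R$,*
$$\mathbb E_{\mathcal S}\mathcal R(\widehat{\mathcal G})\le\mathbb E\big|\mathbb E[x\mid y]-x\big|^2+Cp^{3/2}L^{1/(2p)}Rs.$$

*(b) Let $P$ be a mixture as in Scenario 3.5, with $\Sigma_\ell\succeq I$ for all $\ell$. Using $(R+p)^{O(p)}$ samples from $P$ and as many expected operations, one can construct a sampler of the same expected cost whose law $\widehat P$ satisfies*
$$\mathbb E\,\mathrm{KL}(P\,\|\,\widehat P)\le Cp^{3/2}L^{1/(2p)}R.$$

For $R^2=O(D)$, $s=O(1)$ and polynomially many components, both errors are $O(D^{-1/2+\varepsilon})$ per coordinate, in polynomial time. By comparison, the best single Gaussian can have a divergence of constant order per coordinate. These guarantees are weaker than accuracy in total variation, so they do not conflict with [6].

### 3.6. Optimality of the tradeoff

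**Theorem 3.7.** *Fix $\beta\ge1$ and $0<\varepsilon\le1/300$. Let $D$ be sufficiently large and put $L=D^\beta$. Consider a statistical query learner that makes at most $\exp(D^{2/3})$ queries of tolerance $L^{-1/(300\varepsilon)}$ and outputs any measurable map $\widehat{\mathcal G}$.*

*There are a distribution $\mu$, a valid oracle, and a chart autoencoder $\mathcal G$ with at most $L$ affine charts such that*
$$\|x\|_q,\ \max_\ell\|f_\ell(y)\|_q\le C_{\beta,\varepsilon}\sqrt q\,\sigma\qquad\text{for all }q\ge2,$$
*and*
$$\mathbb E\,\mathcal R(\widehat{\mathcal G})\ge\mathcal R(\mathcal G)+\tfrac1{10}\,\sigma^2D^{-1/2+\varepsilon}.$$

Our algorithm can itself be run with statistical queries (Remark 3). Thus, for small $\varepsilon$, the statistical query complexity of reaching excess error $\sigma^2D^{-1/2+\varepsilon}$ on these instances is
$$L^{\Theta(1/\varepsilon)}.$$
In particular, no learner of fixed polynomial complexity reaches $\sigma^2D^{-1/2+o(1)}$, and clean targets improve at most the constant in the exponent. The lower bound concerns the class in Theorem 3.2. It does not assert that the two corollaries are sharp on their smaller classes.

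## 4. Proofs of the main results

### 4.1. Proof of Theorem 3.2

By scaling, assume $s=1$, so that $M\ge1$.

**Step 1: A convex upper bound on the error.** For $\Lambda\in\mathcal K$, the function $v\mapsto\langle\Lambda,v^{\otimes2p}\rangle$ is nonnegative. Since $\Lambda$ is symmetric, its second derivative in direction $h$ is
$$2p(2p-1)\big\langle\Lambda,(v^{\otimes(p-1)}\otimes h)^{\otimes2}\big\rangle\ge0.$$
The map $\Phi(y,\cdot)$ is affine, so $V_\Lambda(y,u)-|u|^2$ is convex in $u$. Hence the minimizer in (3.2) is unique, and
$$|\mathcal G_\Lambda(y)-x|^2\le V_\Lambda(y,x)-\min_uV_\Lambda(y,u).$$
Taking expectations gives
$$\mathcal R(\mathcal G_\Lambda)\le\mathcal L(\Lambda):=\mathbb E\sup_u\big[V_\Lambda(y,x)-V_\Lambda(y,u)\big].\tag{4.1}$$
The function $\mathcal L$ is finite by the moment assumption. It is convex because $V_\Lambda$ is affine in $\Lambda$.

**Step 2: Controlling the true residual.** We use two facts about a single chart.

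**Lemma 4.1.** *Suppose that $\|f_\theta(y)\|_{2p}\le M$ and $\|x\|_2\le M$. Then*
$$\|\langle\theta,\Phi(y,x)\rangle\|_{2p}\le\kappa M,\qquad|\theta|\le K^{4r}.$$

The proof is in Appendix A.1. Write $f_\ell=f_{\theta_\ell}$, and set
$$\xi_\ell(u)=\langle\theta_\ell,\Phi(y,u)\rangle,\qquad\tau=\kappa L^{1/(2p)}M.$$
Lemma 4.1 gives
$$\sum_{\ell=1}^L\mathbb E\,\xi_\ell(x)^{2p}\le\tau^{2p}.\tag{4.2}$$

**Step 3: Constructing the oracle regularizer.** We show that some $\Lambda^*\in\mathcal K$ satisfies
$$\mathcal L(\Lambda^*)\le\mathcal R(\mathcal G)+4\tau+1.\tag{4.3}$$
If $\tau>M^2$, take $\Lambda^*=0$, for which $\mathcal L(0)\le M^2+1$. Otherwise put
$$\lambda=\frac1{p\tau^{2p-1}},\qquad c=\Big(2-\frac1p\Big)\tau,\qquad\Lambda^*=\lambda\sum_{\ell=1}^L\theta_\ell^{\otimes2p}.$$
This tensor is symmetric, and $\langle\Lambda^*,T\otimes T\rangle=\lambda\sum_\ell\langle\theta_\ell^{\otimes p},T\rangle^2\ge0$. Moreover, $\lambda L=\tau/(p(\kappa M)^{2p})\le1$, so Lemma 4.1 gives $|\Lambda^*|\le K^{8rp}$. Thus $\Lambda^*\in\mathcal K$.

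Fix $(y,x)$ and define
$$\Psi(u)=\langle\Lambda^*,\Phi(y,u)^{\otimes2p}\rangle=\lambda\sum_\ell\xi_\ell(u)^{2p},\qquad\bar\xi(u)=\sum_\ell\rho_\ell(y)\xi_\ell(u).$$
Young's inequality gives $2|t|\le\lambda t^{2p}+c$ for all real $t$. The weights $\rho_\ell(y)$ form a probability vector, so
$$2|\bar\xi(u)|\le\Psi(u)+c\qquad\text{for every }u.\tag{4.4}$$
The divergence terms in (3.1) do not depend on $u$. Therefore
$$\bar\xi(u)-\bar\xi(x)=\langle\mathcal G(y),x-u\rangle.\tag{4.5}$$
No derivative of the partition of unity appears, which is why it can be arbitrary. For every $u$, (4.4) and (4.5) yield
$$\begin{aligned}|x|^2-|u|^2&=|x-\mathcal G(y)|^2-|u-\mathcal G(y)|^2+2\langle\mathcal G(y),x-u\rangle\\&\le|x-\mathcal G(y)|^2+\Psi(u)+\Psi(x)+2c.\end{aligned}$$
The term $\Psi(u)$ cancels in the difference of energies, leaving
$$V_{\Lambda^*}(y,x)-V_{\Lambda^*}(y,u)\le|x-\mathcal G(y)|^2+2\Psi(x)+2c+(|x|/M)^{2p}.$$
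The right side does not depend on $u$. By (4.2), $\mathbb E\Psi(x)\le\tau/p$. Since $2\tau/p+2c=4\tau$, this proves (4.3).

**Step 4: Bounding the optimization error.** The next lemma is proved in Appendix A.2.

**Lemma 4.2.** *For every $i$, $\mathbb E|g_i|^2\le K^{Crp}$. Training and evaluation can be performed within the operation counts of Theorem 3.2.*

Let $x_i$ be the unobserved clean sample underlying $y_i$. Write $\mathbb E_i$ for expectation conditional on the preceding samples. By (4.1), every $\Lambda\in\mathcal K$ satisfies
$$\mathcal L(\Lambda)\ge\mathbb E_i\big[V_\Lambda(y_i,x_i)-V_\Lambda(y_i,\hat x_i)\big].$$
For $\Lambda=\Lambda_i$, the two sides differ by at most $1/n$. Subtracting and using (3.3), we obtain
$$\mathcal L(\Lambda_i)-\mathcal L(\Lambda^*)\le\mathbb E_i\langle g_i,\Lambda_i-\Lambda^*\rangle+1/n.\tag{4.6}$$

We now use the usual analysis of projected gradient descent [28]. Projection onto $\mathcal K$ is nonexpansive, and $\mathcal K$ has diameter at most $2R_0$. Allowing for the projection error,
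$$|\Lambda_{i+1}-\Lambda^*|^2\le|\Lambda_i-\Lambda^*|^2-\frac2{\sqrt n}\langle g_i,\Lambda_i-\Lambda^*\rangle+\frac{|g_i|^2+4R_0}{n}.$$
Sum over $i$, and apply (4.6), Lemma 4.2 and the convexity of $\mathcal L$. This gives
$$\mathbb E\mathcal L(\bar\Lambda)-\mathcal L(\Lambda^*)\le\frac{R_0^2+\max_i\mathbb E|g_i|^2+4R_0}{2\sqrt n}+\frac1n\le\frac{K^{Crp}}{\sqrt n}.\tag{4.7}$$

**Step 5: Conclusion.** Combine (4.1), (4.3) and (4.7), and use $4\tau+1\le5\tau$. Restoring the scale $s$ gives (3.4). ∎

**Remark 3.** Step 4 also works when $g_i$ is replaced by an estimate of $\mathbb E_ig_i$ with error at most $\eta\le1$. The bound increases by at most $2R_0\eta$, after adjusting $C$. By Lemma 4.2, clipping an entry of $g_i$ at level $T$ changes its mean by at most $K^{Crp}/T$. Training can therefore be carried out with $K^{O(rp)}$ statistical queries of tolerance $K^{-O(rp)}$.

### 4.2. Proof of Corollary 3.4

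Step 3 above is pointwise in $(y,x)$. Hence (3.4) remains valid when the weights $\rho_\ell$ also depend on $x$.

Take $f_\ell(y)=\mathcal D_\ell(U_\ell^\top y)$. Put all the weight on the first index for which $|f_\ell(x)-x|\le\delta$. With $w=sU_\ell^\top z$, Taylor's formula gives
$$|f_\ell(y)-f_\ell(x)|\le A\sum_{j=1}^r|w|^j.$$
By (2.2), $\|w\|_k\le s\sqrt{kd}$ for $k\ge2$. Since $s\sqrt d\le1$, it follows that, conditionally on $x$,
$$\|f_\ell(y)-f_\ell(x)\|_q\le A\,r(rq)^{r/2}s\sqrt d\qquad(q\ge2).$$
The case $q=2$ bounds the comparison error by $2\delta^2+C_rA^2ds^2$. The case $q=2p$, together with $|f_\ell(x)|\le A$ and $|x|,s\le1$, verifies the moment assumptions with $M=C_{r,p}A$. This proves the first bound.

For affine subspaces, discard those that miss the unit ball, and let $f_\ell$ be the orthogonal projections onto the others. Choosing a subspace that contains $x$ gives comparison error exactly $ds^2$. Also $\|f_\ell(y)\|_{2p}\le3+\sqrt{2p}$, which proves the second bound. ∎

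### 4.3. Proof of Corollary 3.6

(a) The posterior mean is a chart autoencoder. Its weights are the posterior probabilities of the components, and its charts are
$$f_\ell(y)=(I-A_\ell)m_\ell+A_\ell y,\qquad A_\ell=\Sigma_\ell(\Sigma_\ell+s^2I)^{-1}.$$
We have $0\preceq A_\ell\preceq I$ and $s^2|A_\ell|^2\le\operatorname{tr}\Sigma_\ell\le R^2$. By (2.2), $\|x\|_q\le\sqrt q\,R$ for $q\ge2$. Thus $\|x\|_{16p}\le M$ and $\|f_\ell(y)\|_{2p}\le R+2\sqrt{2p}\,R\le M$. Apply Theorem 3.2.

(b) We use the stochastic localization sampler, as in [8]. Write $P=\mu*\mathcal N(0,I)$, where $\mu$ satisfies Scenario 3.5. Note that $R^2\ge D$. Put $J=\lceil R\rceil$ and $h=1/J$.

For $1\le j<J$, add noise to the samples and use (a) to train a denoiser $\mathcal G_j$ for $\mu$ at level $s_j=(jh)^{-1/2}\in[1,4R]$. Let $\mathcal R_j$ be its error. Let $\mathrm{mmse}(\gamma)$ be the Bayes error at level $\gamma^{-1/2}$. Then
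$$\mathbb E\mathcal R_j-\mathrm{mmse}(jh)\le Cp^{3/2}L^{1/(2p)}R\,(jh)^{-1/2}.\tag{4.8}$$
Evaluating $\mathcal G_j$ to absolute accuracy one adds at most $2\sqrt{\mathcal R_j}+1$ to its error. Since $\mathrm{mmse}\le R^2$, this changes only the constant in (4.8).

Let $z_0,\dots,z_{J-1}$ be independent standard Gaussian vectors. Starting from zero, define
$$u_{j+1}=u_j+hx+\sqrt h\,z_j,\qquad\hat u_{j+1}=\hat u_j+h\,\mathcal G_j\big(\hat u_j/(jh)\big)+\sqrt h\,z_j.$$
The second drift is taken to be zero at $j=0$, and we set $\mathcal R_0=\mathbb E|x|^2\le R^2$. The vector $u_J$ has law $P$. Let $\widehat P$ be the law of $\hat u_J$.

Condition on the trained denoisers, and write $u,\hat u$ for the two paths. Data processing and the chain rule give
$$\mathrm{KL}(P\|\widehat P)\le\mathrm{KL}(P_u\|P_{\hat u})=\mathbb E_x\mathrm{KL}(P_{u|x}\|P_{\hat u})-I(x;u)=\frac h2\sum_{j=0}^{J-1}\mathcal R_j-I(x;u).$$
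The I-MMSE identity [13] states that $I(x;u_J)=\frac12\int_0^1\mathrm{mmse}(\gamma)\,d\gamma$. The integrand is nonincreasing, so $I(x;u)\ge\frac h2\sum_{j=1}^{J-1}\mathrm{mmse}(jh)$. The claim follows from (4.8), because $\frac h2\sum_{j=1}^{J-1}(jh)^{-1/2}\le1$ and $h\mathcal R_0\le R$. ∎

### 4.4. Proof of Theorem 3.7

Again take $s=1$. All asymptotic statements refer to $D\to\infty$ with $\beta,\varepsilon$ fixed. Set
$$t=\Big\lfloor\frac\beta{6\varepsilon}\Big\rfloor,\quad b=\lceil D^{2\varepsilon}\rceil,\quad J=\lfloor D^{1/2-\varepsilon}\rfloor,\quad k=Jb,\quad\eta=D^{-t/48}.$$
Then $t\ge50$ and $k=(1+o(1))D^{1/2+\varepsilon}$. Also $t\ge\frac{49}{50}\cdot\frac{\beta}{6\varepsilon}$, so $\eta\le\min\{1/D,\,L^{-1/(300\varepsilon)}\}$.

**Step 1: Constructing the distributions.** The basic block has few atoms, which makes it easy to denoise once known. Its low moments are nevertheless Gaussian.

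**Lemma 4.3.** *There is a distribution $Q$ on $\mathbb R^b$ with $N\le(b+1)^t$ atoms, each of squared norm at most $4tb$, that has the following property. Let $a\sim Q$ and $w\sim\mathcal N(0,I_b)$ be independent. Let $\psi$ be the density of $(a+w)/\sqrt2$ relative to $\mathcal N(0,I_b)$, and let $\psi_j$ be its Hermite component of degree $j$. Then $F(u)=\sum_j\|\psi_j\|_2^2\,u^j$ satisfies*
$$F(1)\le e^{3tb},\qquad F(u)\le1+e\,(3tbu)^{t+1}\quad\text{for }0\le u\le\frac1{3tb}.$$

The proof is in Appendix A.3. Let $U=(U_1,\dots,U_J)\in\mathbb R^{D\times k}$ have orthonormal columns, with $b$ columns in each block, and put $\Pi=UU^\top$. Define $\mu_U$ as the law of
$$x=\sum_{j=1}^JU_ja_j+(I-\Pi)w'+w,$$
where $a_j\sim Q$ and $w,w'\sim\mathcal N(0,I_D)$ are independent. Relative to $\nu=\mathcal N(0,2I_D)$, its density is
$$\omega_U(x)=\prod_{j=1}^J\psi(U_j^\top x/\sqrt2).$$

**Step 2: A chart autoencoder with small error.** For each block $j$ and each atom $a$, define
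$$f_{j,a}(y)=\tfrac12\Pi y+\tfrac23(I-\Pi)y+\tfrac J2U_ja,\qquad\rho_{j,a}(y)=\tfrac1J\mathbf 1\{\hat a_j=a\},$$
where $\hat a_j$ is the atom nearest to $U_j^\top y$. The number of charts is at most
$$J(b+1)^t\le D^{1/2+3\varepsilon t}\le D^\beta.$$
The stated moment bounds follow from (2.2), since $|\frac J2U_ja|\le\sqrt{2tD}$ and $|\sum_jU_ja_j|\le2\sqrt{tk}$.

The resulting autoencoder is
$$\mathcal G(y)=\tfrac12\Pi y+\tfrac23(I-\Pi)y+\tfrac12\sum_jU_j\hat a_j.$$
On the orthogonal complement of $U$, its error is $\frac23(D-k)$. In block $j$, its error vector is
$$\tfrac12U_j^\top(z-w)+\tfrac12(\hat a_j-a_j).$$
The first summand is centered and has mean squared norm $b/2$. It is independent of the second, because $z-w$ and $z+w$ are independent.

The definition of $\hat a_j$ gives $|\hat a_j-a_j|^2\le2\langle U_j^\top(z+w),\hat a_j-a_j\rangle$. Given $a_j$, this implies $|\hat a_j-a_j|^2\le8\max_i\zeta_i^2$, for at most $N$ standard normal variables $\zeta_i$. Since $\mathbb Ee^{\zeta_i^2/4}=\sqrt2$, Jensen's inequality yields
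$$\mathbb E|\hat a_j-a_j|^2\le32\log(\sqrt2N)=o(b).$$
Therefore, for every $U$,
$$\mathcal R(\mathcal G)\le\tfrac23(D-k)+\tfrac12k+o(k)\le\tfrac23D-\tfrac17k.\tag{4.9}$$

**Step 3: A single query rarely distinguishes $\mu_U$ from $\nu$.** Let $T_j$ be the symmetric tensor representing the degree-$j$ Hermite component of $\psi^{\otimes J}$, normalized so that $|T_j|$ is its $L^2$ norm. The product structure gives $\sum_j|T_j|^2u^j=F(u)^J$. The corresponding component of $\omega_U$ is represented by $U^{\otimes j}T_j$. Hence, for two frames $U,U'$,
$$\big|\langle\omega_U-1,\omega_{U'}-1\rangle_{L^2(\nu)}\big|=\Big|\sum_{j\ge1}\langle T_j,(U^\top U')^{\otimes j}T_j\rangle\Big|\le F(\|U^\top U'\|_{\rm op})^J-1.\tag{4.10}$$
By Lemma 4.3, this is always at most $e^{3tk}$. If $\|U^\top U'\|_{\rm op}\le D^{-1/8}$, we use $3tbD^{-1/8}\le D^{-1/16}$ to bound it by
$$2eJD^{-(t+1)/16}\le D^{1/2-t/16}\le\eta^2/2.$$

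Now draw $U,U'$ independently and uniformly. The unit sphere in $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The operator norm of a matrix is at most twice the maximum of its bilinear form on this net. A coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $v$ with probability at most $e^{-Dv^2/2}$. Thus
$$\mathbb P\big(\|U^\top U'\|_{\rm op}>D^{-1/8}\big)\le81^ke^{-D^{3/4}/8}.\tag{4.11}$$

Fix a query. After integrating out the noise, it is a function $\phi(x)\in[-1,1]$. Let $\mathcal B=\{U:\mathbb E_{\mu_U}\phi-\mathbb E_\nu\phi>\eta\}$, and suppose that $\pi=\mathbb P(U\in\mathcal B)>0$. Cauchy–Schwarz, (4.10) and (4.11) give
$$\eta^2\le\big\|\mathbb E[\omega_U-1\mid U\in\mathcal B]\big\|_{L^2(\nu)}^2\le\frac{\eta^2}2+\frac{e^{3tk}\,81^k\,e^{-D^{3/4}/8}}{\pi^2}.$$
Since $k=o(D^{3/4})$, we get $\pi\le e^{-D^{3/4}/20}$. The same argument applies to $-\phi$, so
$$\mathbb P_U\big(|\mathbb E_{\mu_U}\phi-\mathbb E_\nu\phi|>\eta\big)\le2e^{-D^{3/4}/20}.\tag{4.12}$$

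**Step 4: Bounding the learner's error.** Let the oracle return the expectation under $\nu$ whenever this is a valid answer, and the true expectation otherwise. Fix the learner's random choices. The answers from $\nu$ determine a fixed sequence of queries and a fixed output $\mathcal G_0$. Append the query
$$\phi_0(y,x)=\frac1{2D}\min\{|\mathcal G_0(y)-x|^2,\,2D\}.$$
Under $\nu$, the conditional law of $x$ given $y$ is $\mathcal N(\frac23y,\frac23I)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Therefore
$$2D\,\mathbb E_\nu\phi_0\ge\mathbb E\min\{\tfrac23\chi_D^2,\,2D\}\ge\tfrac23D-1.$$

Apply (4.12) and a union bound. With probability $1-o(1/D)$ over $U$, all these queries have expectations under $\mu_U$ within $\eta$ of those under $\nu$. On that event the learner outputs $\mathcal G_0$, whose error under $\mu_U$ is at least $\frac23D-1-2D\eta\ge\frac23D-3$.

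Averaging over $U$ and the learner's choices, we find a frame $U$ with $\mathbb E\mathcal R(\widehat{\mathcal G})\ge\frac23D-4$. By (4.9), the excess error is at least $k/7-4\ge D^{1/2+\varepsilon}/10$. Multiplying by $s^2=\sigma^2/D$ completes the proof. ∎

## 5. Conclusion

A convex program trained on noisy samples matches every chart autoencoder with polynomially many bounded charts of fixed degree, up to an additive term whose computational tradeoff is optimal for statistical queries. The method never assigns a sample to a chart, so intersections need no separate treatment.

The polynomial running time has a large degree, and we make no claim about practical efficiency. The small-noise regime of Remark 2 remains open: we do not know whether the floor $(1+o(1))\,d\sigma^2/D$ is attainable in polynomial time on every union of subspaces at every noise level.

## Appendix A. Proofs of auxiliary lemmas

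### A.1. Proof of Lemma 4.1

Condition on $x$, and put $g(z)=f_\theta(x+z)$. Then
$$\xi:=\langle\theta,\Phi(y,x)\rangle=\langle g(z),z\rangle-\operatorname{div}g(z)$$
is a polynomial in $z$ of degree at most $r+1$. By (2.3) and (2.1), $\mathbb E_z\xi^2\le(r+1)\mathbb E_z|g|^2$. By (2.2) and Jensen's inequality,
$$\mathbb E_z\xi^{2p}\le\kappa^{2p}(\mathbb E_z|g|^2)^p\le\kappa^{2p}\,\mathbb E_z|g|^{2p}.$$
Integrating over $x$ proves the first claim.

For the second claim, the assumptions provide a point $x$ with $|x|^2+\mathbb E_z|g|^2\le2M^2$. Taylor's formula gives $f_\theta=\sum_{j=0}^r(-x\cdot\nabla)^jg/j!$. By (2.1), the operator $x\cdot\nabla$ has norm at most $\sqrt r\,|x|$ on polynomials of degree at most $r$ in Gaussian $L^2$. Since $\alpha!\ge1$,
$$|\theta|\le\|f_\theta(z)\|_2\le(1+\sqrt{2r}\,M)^r\sqrt2\,M\le K^{2r+2}\le K^{4r}.\qquad∎$$

### A.2. Proof of Lemma 4.2

We have $m\le K^{r+1}$. The absolute coefficients of a Hermite polynomial of degree $j$ sum to at most $(j+1)^j$. The same bound holds for the Hermite expansion of a monomial of degree $j$. Consequently,
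$$|\Phi(y,u)|\le K^{Cr}(1+|y|)^{r+1}(1+|u|),\qquad|\Gamma(y)|\le K^{Crp}(1+|y|)^{2pr}.$$
All entries of $\Gamma$ can be computed by direct expansion in $K^{Crp}$ operations.

Every term of $V_\Lambda$ is nonnegative. Comparing $\hat x_i$ with $u=0$ therefore gives
$$(|\hat x_i|/M)^{2p}\le R_0|\Phi(y_i,0)|^{2p}+1\le K^{Crp}(1+|y_i|)^{2p(r+1)}.$$
It follows that $|g_i|\le K^{Crp}(1+|y_i|)^{4p(r+1)}$, uniformly in $\Lambda_i\in\mathcal K$. With $q=8p(r+1)$, we have $\|y_i\|_q\le M+\sqrt{qD}$. This proves $\mathbb E|g_i|^2\le K^{Crp}$, also conditionally on $\Lambda_i$.

For the operation counts, we use the ellipsoid method [12]. Given separation and subgradient oracles, it returns a feasible $\eta$-minimizer of a convex function on a convex body. Its cost is polynomial in the dimension and in the logarithms of $1/\eta$, the oscillation of the function, and the ratio of the outer and inner radii.

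The minimizer of $V_\Lambda(y,\cdot)$ lies in the ball of radius $1+V_\Lambda(y,0)^{1/2}$. Values and gradients cost $K^{Crp}$ operations. Strong convexity converts accuracy in value into accuracy in position. This handles the first training step and evaluation.

For the projection, separation from $\mathcal K$ reduces to a norm test and a positive semidefiniteness test for an $m^p\times m^p$ matrix. It remains to find an inner ball in the space of symmetric tensors. Let $\Lambda_0=\mathbb Ew^{\otimes2p}$, where $w\sim\mathcal N(0,I_m)$. For symmetric $T$, the top Hermite component of $\langle T,w^{\otimes p}\rangle$ gives
$$\langle\Lambda_0,T\otimes T\rangle\ge p!\,|T|^2.$$
It suffices to test the positivity condition on symmetric $T$. Also $|\Lambda_0|\le(m+2p)^p\le K^{3rp}$. Hence $\mathcal K$ contains the unit ball of symmetric tensors centered at $\Lambda_0$. Minimizing squared distance over $\mathcal K$ to accuracy $n^{-2}$ then gives the required projection. Taking expectations of the powers of $\log(3+|y_i|)$ yields the stated training cost. ∎

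### A.3. Proof of Lemma 4.3

Gauss–Hermite quadrature with $t$ nodes is a probability distribution on $[-2\sqrt t,2\sqrt t]$ that matches the standard normal moments through degree $2t-1$. Take its $b$-fold product. By Carathéodory's theorem, some distribution $Q$ on at most $\binom{b+t}{t}\le(b+1)^t$ of its atoms has the same moments through degree $t$. Each atom has squared norm at most $4tb$.

The density $\psi$ is bounded, and
$$\mathbb EH_\alpha\big((a+w)/\sqrt2\big)=2^{-|\alpha|/2}\,\mathbb EH_\alpha(a).$$
Thus $\psi_0=1$ and $\psi_1=\dots=\psi_t=0$. Moreover, $F(u)$ is the expectation of (2.4) at $v=u/2$, over independent $a,a'\sim Q$. Using $2\langle a,a'\rangle\le|a|^2+|a'|^2\le8tb$, we obtain, for $0\le u\le1$,
$$F(u)\le(1-u^2/4)^{-b/2}e^{2tbu}\le e^{3tbu}.$$
This proves the bound on $F(1)$. Put $u_0=1/(3tb)$. The coefficients of $F$ are nonnegative, so for $0\le u\le u_0$,
$$F(u)-1\le(u/u_0)^{t+1}F(u_0)\le e\,(3tbu)^{t+1}.\qquad∎$$
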